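\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cd}{c_\text{d}}
\newcommand{\cfa}{c_\text{fa}}
\newcommand{\PN}{P_\text{N}}
\newcommand{\llin}{\ell^{\text{lin}}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{The Price of Linearity in Adversarial Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the classification game of Dritsoula, Loiseau and Musacchio, an optimal defender compares the attacker's reward with a random threshold. This has been taken as evidence against linear classifiers, whose boundaries cannot follow a curved reward. But payoffs depend only on detection probabilities, and a random half-space can have a detection probability with curved level sets. We ask how much the defender actually loses if she may randomize, but only over linear classifiers.

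For large detection costs, we characterize the even convex rewards of polynomial growth for which she never loses anything: they depend on at most three linear combinations of the features, and their level sets in these variables are ellipsoids. We then consider rewards that are norms on $\R^d$. The worst-case ratio of her loss to the unrestricted equilibrium loss always lies between $d^{1/3}/(\ln d)^{1/6}$ and $d^{2/3}$, up to universal constants, and both orders are attained. For the Euclidean norm it is asymptotic to $\sqrt{d/\ln d}$. We also determine how both extremes depend on the detection cost.
\end{abstract}

\section{Introduction}

Linear classifiers are a common choice for attack detection, because they are cheap to evaluate and easy to inspect. Against an attacker who adapts, it is important to know what this convenience costs.

Dritsoula, Loiseau and Musacchio~\cite{DLM} introduced a game in which the question can be posed precisely. An attacker picks a feature vector $v$, earns a reward $R(v)$, and pays a fixed cost if he is detected. A defender picks a classifier and pays for false alarms. They proved that the defender can restrict herself to the rules $\one_{R(v)\ge t}$, with $t$ random. They concluded that a boundary of prescribed shape, such as a hyperplane, must be suboptimal unless the reward has the same shape.

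This conclusion concerns a trained model, whereas the defender of~\cite{DLM} randomizes. If the linear defender may randomize too, her classifiers need only reproduce the right detection probabilities on average. We call the worst-case ratio between her equilibrium loss and that of the unrestricted defender the \emph{price of linearity}. Our findings are the following.
\begin{enumerate}
\item Linear classifiers can be exactly optimal for a curved reward. This happens for every convex reward on at most three features whose level sets are centered ellipsoids, once the detection cost exceeds an explicit bound.
\item Neither the ellipsoids nor the number three can be relaxed. For the distance to a Euclidean ball, the price jumps from $1$ in dimension three to $\infty$ in dimension four.
\item Suppose the reward is a norm on $\R^d$ and the detection cost is at least $\kappa\ge3$ times the largest available reward. The largest possible price has order $d^{2/3}+d/\kappa$, and the maximum norm attains this order.
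\item No norm escapes a polynomial price. The smallest possible price has order $d^{1/3}/(\ln d)^{1/6}+\sqrt{d/\kappa}$. For large detection costs the Euclidean norm, which is the best one in dimensions two and three, is far from the best in high dimension.
\end{enumerate}

\subsection{Related Work}

\paragraph{Classification games}
The closest work is~\cite{DLM} and its extension to several attacker types by Roussillon and Loiseau~\cite{RL}. The latter reduces the unrestricted game to an optimization over the attackers' utility levels, of which our Lemma~\ref{lem:value} is a special case. It notes that linear classifiers may be suboptimal. Other games fix a linear model from the start, with deterministic~\cite{BKS,Far} or random~\cite{Rota} parameters. For adversarial examples and strategic classification, the advantage of mixtures over single classifiers from the same family is studied in~\cite{Meu,Gne,GG}. Our comparison is between mixtures and the best strategy of any kind. We know of no earlier characterization of equality in the game of~\cite{DLM}, and of no bounds on the ratio.

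\paragraph{Mixtures of half-spaces}
Superpositions of ridge functions with signed weights can be analyzed through the Radon transform; see Ongie et al.~\cite{Ongie} and the references there. A mixed strategy has nonnegative weights. With such weights one can represent any norm that embeds in $L_1$~\cite{Bolker}. This includes the Euclidean norm in every dimension, so by John's theorem any norm can be represented within a factor $\sqrt d$. The game calls for $(R-t)_+$ in place of $R$, and this changes both answers.

Our exact construction starts from Archimedes' theorem that a coordinate of a uniform point on the two-sphere is uniformly distributed. The use of this fact for plank coverings is classical; see Gardner~\cite{Gardner}. For the converse we recognize ellipsoids from the polynomiality of infinitely many moments. We take this idea from Boman~\cite{Boman} and from Koldobsky, Merkurjev and Yaskin~\cite{KMY}, who use it for other rigidity problems of the Radon transform.

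Section~\ref{sec:game} defines the price and reduces it to an approximation problem. Section~\ref{sec:exact} treats exact optimality (Theorem~\ref{thm:exact}), and Section~\ref{sec:norms} treats norms (Theorem~\ref{thm:norms}). Section~\ref{sec:example} works out an instance, and Section~\ref{sec:concl} concludes. Two technical proofs are in the Appendix.

\vspace{0.05in}
\noindent\textbf{Notational Conventions:}
We write $y\cdot v$ for the inner product, $|v|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $z_+=\max(z,0)$. The uniform probability measure on a Euclidean unit sphere is $\sigma$. Ellipsoids are solid and nondegenerate. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

\section{The Classification Game with Linear Classifiers}\label{sec:game}

A \emph{reward} is a continuous function $R:\R^d\to\R_+$ with $R(0)=0$. We put $K_t=\{v:R(v)\le t\}$. The attacker is present with probability $p$ and chooses $v$ in a finite set $\V\subset\R^d$. Otherwise the defender sees a sample from a distribution $\PN$ on $\V$. She chooses a classifier $c:\V\to\{0,1\}$. With detection cost $\cd$ and false alarm cost $\cfa$, the payoffs of~\cite{DLM} are
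\[
U^\text{A}(v,c)=R(v)-\cd\,c(v),\qquad
U^\text{D}(v,c)=-U^\text{A}(v,c)-\frac{1-p}{p}\cfa\sum_{v'\in\V}\PN(v')c(v').
\]
Let $\lambda=(1-p)\cfa/(p\cd)$. We assume throughout that $\lambda\ge1$, which says that flagging everything is no better than flagging nothing.

For a mixed strategy of the defender, let $f(v)$ be $\cd$ times the probability that $v$ is flagged. The false alarm term does not depend on the attacker's action. Hence, for any family of classifiers, the game is best-response equivalent to a zero-sum game~\cite{DLM}, and the defender's equilibrium strategies are those that minimize
\[
L(f)=\max_{v\in\V}\big(R(v)-f(v)\big)+\lambda\sum_{v\in\V}\PN(v)f(v).
\]
The minimum is her equilibrium loss. We denote it by $\ell$ when all classifiers are allowed, so that $f$ is any function with values in $[0,\cd]$. We denote it by $\llin$ when only the classifiers $\one_{y\cdot v>b}$ are allowed, with $y\in\R^d$ and $b\in\R$.

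Call $f(v)=\int\one_{y\cdot v>b}\,d\mu(y,b)$ a \emph{mixture} if $\mu$ is a nonnegative measure, and call the total mass of $\mu$ its \emph{weight}. The linear defender can realize exactly the mixtures of weight at most $\cd$, since any unused probability can go to the classifier that flags nothing. Only finitely many classifiers differ on $\V$, so both losses are values of linear programs.

\begin{definition}[Price of linearity]
For $1\le\kappa<\infty$, the price $\rho_\kappa(R)\in[1,\infty]$ is the least $C\ge1$ such that $\llin\le C\ell$ for all $\V$, $\PN$, $\lambda\ge1$ and $\cd\ge\kappa\max_\V R$. The price $\rho_\infty(R)$ is defined in the same way, with the upper bound $\cd$ on $f$ and on the weight removed.
\end{definition}

Linear programs with finite values attain them. Removing the bound is therefore the same as taking $\cd$ large enough with $\V$, $\PN$ and $\lambda$ fixed. In particular $\rho_\kappa$ is non-increasing in $\kappa\in[1,\infty]$. It is invariant under linear changes of coordinates, and it does not increase when $R$ is restricted to a subspace.

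\subsection{Reduction to an approximation problem}

We first recall the unrestricted solution~\cite{DLM,RL}.

\begin{lemma}\label{lem:value}
If $\cd\ge\max_\V R$, then $\ell=\inf_{t>0}\big[t+\lambda\sum_v\PN(v)(R(v)-t)_+\big]$, and $L((R-t)_+)$ is at most the bracket.
\end{lemma}
\begin{proof}
For $t>0$ the function $f=(R-t)_+$ is feasible and satisfies $R-f\le t$. Conversely, take a feasible $f$ and put $t=\max_\V(R-f)$. Then $f\ge(R-t)_+$, so $L(f)$ is at least the bracket. The bracket is continuous in $t$, and it is non-increasing for $t\le0$ because $\lambda\ge1$.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Let $1\le C<\infty$. Then $\rho_\kappa(R)\le C$ if and only if, for every finite $\V$ and every $t>0$, some mixture $f$ satisfies
\begin{equation}\label{eq:sandwich}
R-Ct\ \le\ f\ \le\ C\,(R-t)_+
\end{equation}
on $\V$ and has weight at most $\kappa\max_\V R$. There is no weight constraint when $\kappa=\infty$.
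\end{lemma}
\begin{proof}
If \eqref{eq:sandwich} holds, $L(f)$ is at most $C$ times the bracket in Lemma~\ref{lem:value}. This proves sufficiency.

For necessity we may assume that $0\in\V$ and $\max_\V R>0$. Let $\mathcal F$ be the polyhedron of mixtures of admissible weight, restricted to $\V$. Let $z$ be the minimum of $\max_\V(R-f)$ over those $f\in\mathcal F$ that satisfy $f\le C(R-t)_+$. By linear programming duality there is $Q:\V\to\R_+$ with
\[
z=\min_{f\in\mathcal F}\Big[\max_\V(R-f)+\sum_vQ(v)f(v)\Big]-C\sum_vQ(v)(R(v)-t)_+ .
\]
Consider the game with $\lambda\PN=Q+\delta_0$ and $\cd=\kappa\max_\V R$. It has $\lambda\ge1$. Since $f(0)\ge0$, the displayed minimum is at most $\llin$. Since $R(0)=0$, we also have $\llin\le C\ell\le Ct+C\sum_vQ(v)(R(v)-t)_+$. Hence $z\le Ct$.
\end{proof}

A compactness argument, given in the Appendix, removes the finite set.

\begin{lemma}\label{lem:limit}
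Suppose that $\rho_\kappa(R)\le C<\infty$, and let $0<t<M$. There is a Radon measure $\mu$ on $\R^d\setminus\{0\}$, carried by $K_t^\circ=\{y:y\cdot v\le1\ \forall v\in K_t\}$, such that $f(v)=\mu\{y:y\cdot v>1\}$ has the following property.
\begin{itemize}
\item If $\kappa=\infty$, then \eqref{eq:sandwich} holds on all of $\R^d$.
\item If $\kappa<\infty$, then \eqref{eq:sandwich} holds on $\{R<M\}$, and $\mu$ has mass at most $\kappa M$.
\end{itemize}
\end{lemma}

\subsection{Model discussion and limitations}

The price is a worst case over the available attacks and the normal traffic. A particular game may be much more favorable to linear classifiers.

The origin represents nominal behavior, which earns nothing. A norm reward models a gain proportional to the size of the deviation from it. For instance, the maximum norm describes an attacker who profits from the largest error he causes among $d$ sensors.

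Some lower bound on the detection cost is unavoidable. A half-space that misses $0$ contains at most one of $v$ and $-v$. Applying Lemma~\ref{lem:sandwich} to $\V=\{0,v,-v\}$ and letting $t\to0$ shows that every norm has infinite price when $\kappa<2$. We do not treat the range $2\le\kappa<3$.

\section{Optimality of Linear Strategies}\label{sec:exact}

If $\llin=\ell$, then an optimal linear strategy and any equilibrium strategy of the attacker form a Nash equilibrium of the unrestricted game. The next theorem says when this is guaranteed.

\begin{theorem}\label{thm:exact}
Let $R$ be a reward on $\R^d$.
\begin{itemize}
\item[(i)] Suppose that $d\le3$, that $R$ is convex, and that $K_t$ is an ellipsoid centered at $0$ for every $t>0$. Then $\rho_\infty(R)=1$. More precisely, $\llin=\ell$ whenever
\[
\cd\ge2\max\{R(2v):v\in\R^d,\ R(v)\le\max\nolimits_\V R\}.
\]
\item[(ii)] Suppose that $R$ tends to infinity at infinity, grows at most polynomially, and has $\rho_\infty(R)=1$. Then $d\le3$, and $K_t$ is an ellipsoid for every $t>0$.
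\end{itemize}
\end{theorem}

Part (ii) assumes neither convexity nor symmetry. In part (i) the ellipsoids may change shape with $t$. For example, $R(v)=v_2^2+\sqrt{v_1^2+v_2^4}$ has $K_t=\{v_1^2+2tv_2^2\le t^2\}$.

The idea of (i) is to write each threshold classifier as a limit of signed combinations of half-spaces. The negative weights cancel when we integrate over the threshold, as the equilibrium strategy does. For (ii), the moments of the representing measure force ellipsoids. In dimension four or more, half-spaces outside an ellipsoid cut off caps that are too small to detect attacks just beyond its boundary. We prove three lemmas and then assemble them.

\subsection{Construction of the defender's strategy}

Assume the hypotheses of (i) and fix $t>0$. For a unit vector $\theta$ and $\tau>0$, define
\[
w_\tau(\theta)=\max_{v\in K_\tau}\theta\cdot v,\qquad
T_\theta(s)=\min_{\theta\cdot v=s}R(v),\qquad
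\Delta_\tau=\frac{\vol K_\tau}{\vol\{|v|\le1\}}.
\]
The function $T_\theta$ is convex, and $T_\theta(s)\le\tau$ exactly when $|s|\le w_\tau(\theta)$. It therefore maps $[w_t(\theta),\infty)$ increasingly onto $[t,\infty)$, with inverse $\tau\mapsto w_\tau(\theta)$. Writing $T_\theta'$ for its right derivative, set
\[
q_\theta(s)=\Delta_{T_\theta(s)}\,s^{2-d}\,T_\theta'(s)\quad\text{for }s\ge w_t(\theta),\qquad q_\theta(s)=0\quad\text{otherwise}.
\]
Finally, let $\xi\in[0,1]$ be the length of the projection onto $\R^d$ of a uniform point on the unit sphere of $\R^3$. Thus $\xi=1$ when $d=3$.

\begin{lemma}\label{lem:rep}
Each $q_\theta$ is non-decreasing and right-continuous. If $\theta\sim\sigma$ is independent of $\xi$, then
\begin{equation}\label{eq:rep}
(R(v)-t)_+=\E\int_{(0,\infty)}\one_{\xi\theta\cdot v>a}\,\frac2a\,dq_\theta(a)\qquad\text{for all }v\in\R^d.
\end{equation}
\end{lemma}
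\begin{proof}
The functions $T_\theta'$ and $\tau\mapsto\Delta_\tau$ are nonnegative, non-decreasing and right-continuous on the relevant ranges. This proves the first claim for $d\le2$. For $d=3$, the central section $K_\tau\cap\theta^\perp$ has area $\pi\Delta_\tau/w_\tau(\theta)$. These sections are nested, so $\Delta_{T_\theta(s)}/s$ is non-decreasing as well.

For $\epsilon>0$ put
\[
\psi_\epsilon=2\cdot\one_{(1,\infty)}+\frac2\epsilon\,\one_{(1,1+\epsilon]},\qquad
\phi_\epsilon(r)=\frac1{2r}\int_0^r\psi_\epsilon\quad(r>0),
\]
and $\phi_\epsilon(r)=0$ for $r\le0$. For $r>1$ we have $\phi_\epsilon(r)=\big(r-1+\min(1,(r-1)/\epsilon)\big)/r$. Hence $\phi_\epsilon(r)$ increases to $\one_{r>1}$ as $\epsilon\downarrow0$. By Archimedes' theorem, $\xi\theta\cdot x$ is uniform on $[-|x|,|x|]$, so $\phi_\epsilon(|x|)=\E\,\psi_\epsilon(\xi\theta\cdot x)$.

Write $K_\tau$ as the image of the unit ball under a positive definite matrix $\Gamma_\tau$. Then $w_\tau(\theta)=|\Gamma_\tau\theta|$. The bijection $\theta\mapsto\Gamma_\tau\theta/|\Gamma_\tau\theta|$ of the sphere has Jacobian $\Delta_\tau w_\tau(\theta)^{-d}$. Consequently
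\begin{equation}\label{eq:jac}
\E\,\frac{\Delta_\tau}{w_\tau(\theta)^d}=1,\qquad
\phi_\epsilon(|\Gamma_\tau^{-1}v|)=\E\Big[\psi_\epsilon\Big(\frac{z}{w_\tau(\theta)}\Big)\frac{\Delta_\tau}{w_\tau(\theta)^d}\Big],
\qquad\text{where } z=\xi\theta\cdot v.
\end{equation}
Integrate over $\tau\ge t$ and substitute $\tau=T_\theta(s)$. We have $\int_a^\infty\psi_\epsilon(z/s)s^{-2}ds=\frac2a\phi_\epsilon(z/a)$, so Tonelli's theorem gives
\[
\int_t^\infty\phi_\epsilon(|\Gamma_\tau^{-1}v|)\,d\tau
=\E\int_0^\infty\psi_\epsilon(z/s)\,\frac{q_\theta(s)}{s^2}\,ds
=\E\int_{(0,\infty)}\phi_\epsilon(z/a)\,\frac2a\,dq_\theta(a).
\]
Since $|\Gamma_\tau^{-1}v|>1$ exactly when $R(v)>\tau$, monotone convergence yields \eqref{eq:rep}.
\end{proof}

\subsection{Necessity of ellipsoids and of low dimension}

\begin{lemma}\label{lem:ellipsoid}
Under the hypotheses of Theorem~\ref{thm:exact}(ii), $K_t$ is an ellipsoid for every $t>0$.
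\end{lemma}
\begin{proof}
Lemma~\ref{lem:limit} with $C=1$ gives measures $\mu_t$ such that $\mu_t\{y:y\cdot v>1\}=(R(v)-t)_+$ for all $v$. The zero set of a mixture is convex, because a half-space that meets a segment contains one of its ends. Thus $K_t$ is a convex body with $0$ in its interior. Let
\[
a_t(v)=\inf\{s>0:v/s\in K_t\},\qquad b_t(v)=-a_t(-v).
\]
Both are right-continuous in $t$, since $K_t=\bigcap_{\tau>t}K_\tau$.

Suppose that $R(v)=O(|v|^N)$ at infinity. For every integer $k>N$,
\[
\int(y\cdot v)_+^k\,d\mu_t(y)=\int_0^\infty ks^{k-1}\big(R(v/s)-t\big)_+\,ds=\int_t^\infty a_\tau(v)^k\,d\tau .
\]
The middle integral is finite: its integrand vanishes for large $s$ and is $O(s^{k-1-N})$ near $0$. Taking $v=\pm e_i$ shows that $\mu_t$ has finite moments of order $k$. Combining $v$ and $-v$, we see that
\[
\int_t^\infty\big(a_\tau(v)^k+b_\tau(v)^k\big)\,d\tau=\int(y\cdot v)^k\,d\mu_t(y)
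\]
is a homogeneous polynomial of degree $k$ in $v$. Such polynomials are closed under pointwise limits, so we may take the right derivative in $t$. We conclude that, for each $t>0$, the function $h_k=a_t^k+b_t^k$ is a polynomial for all $k>N$.

Put $\Sigma=a_t+b_t$ and $\Pi=a_tb_t$, and work away from the origin, where $\Pi<0$. By unique factorization, a rational function that is a root of a monic equation with polynomial coefficients is a polynomial. For large $k$, $\Pi^k=(h_k^2-h_{2k})/2$ is a polynomial. Hence $\Pi=\Pi^{k+1}/\Pi^k$ is rational, and therefore a polynomial. Next, consider the recursion
\[
h_{k+1}=\Sigma h_k-\Pi h_{k-1},\qquad h_0=2,\quad h_1=\Sigma.
\]
For large even $k$ it shows that $\Sigma$ is rational. It also expresses $h_k$ as a monic polynomial of degree $k$ in $\Sigma$, with coefficients that are polynomials in $\Pi$. So $\Sigma$ is a polynomial too.

By positive homogeneity, $\Sigma$ is linear and $\Pi$ is a negative definite quadratic form. Since $1-b_t>0$,
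\[
K_t=\{(1-a_t)(1-b_t)\ge0\}=\{1-\Sigma+\Pi\ge0\},
\]
which is an ellipsoid.
\end{proof}

\begin{lemma}\label{lem:caps}
Let $d\ge4$, and let $f$ be a mixture that vanishes on the Euclidean unit ball. Denote by $\bar f(r)$ its mean on the sphere of radius $r$. Then $\bar f(1+\epsilon)\le\gamma_d\,\epsilon^{3/2}\bar f(4)$ for $0<\epsilon\le1$, where $\gamma_d$ depends only on $d$.
\end{lemma}
\begin{proof}
Almost every half-space of the mixture misses a countable dense subset of the ball. Being open, it misses the ball. It thus suffices to treat $\one_{\theta\cdot v>b}$ with $|\theta|=1$ and $1\le b<1+\epsilon$. On the sphere of radius $1+\epsilon$ this is a cap of angular radius $O(\sqrt\epsilon)$, whose measure is at most a constant times $\epsilon^{(d-1)/2}\le\epsilon^{3/2}$. On the sphere of radius $4$ it is a cap of angular radius at least $\pi/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
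(i) Let $M=\max_\V R$ and $M^*=\max_{v\in K_M}R(2v)\ge M$. By Lemma~\ref{lem:value}, it suffices to realize $(R-t)_+$ on $\V$ with weight at most $2M^*$, for each $0<t<M$. In \eqref{eq:rep}, half-spaces with $a>w:=w_M(\theta)$ miss $\V$ and can be discarded. For the others, integration by parts gives
\[
\int_{(0,w]}\frac2a\,dq_\theta(a)
=\frac{2q_\theta(w)}{w}+2\int_0^w\frac{q_\theta(s)}{s^2}\,ds
=\frac{2\Delta_M}{w^d}\,wT_\theta'(w)+2\int_t^M\frac{\Delta_\tau}{w_\tau(\theta)^d}\,d\tau .
\]
By convexity, $wT_\theta'(w)\le T_\theta(2w)-T_\theta(w)\le M^*-M$. Averaging over $\theta$ and using \eqref{eq:jac}, the weight is at most $2(M^*-M)+2(M-t)\le2M^*$.

(ii) In view of Lemma~\ref{lem:ellipsoid}, it remains to exclude $d\ge4$. Fix $t>0$ and choose affine coordinates in which $K_t$ is the unit ball. Apply Lemma~\ref{lem:caps} to the mixture $(R-t)_+$. By Markov's inequality, $R\le t+\gamma\epsilon^{3/2}$ on at least half of the sphere of radius $1+\epsilon$, with $\gamma>0$ independent of $\epsilon$. The convex set $K_{t+\gamma\epsilon^{3/2}}$ contains these points and the unit ball. Therefore
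\[
\frac{\vol K_{t+\gamma\epsilon^{3/2}}}{\vol K_t}\ge\frac{1+(1+\epsilon)^d}{2}\ge1+\epsilon .
\]
This ratio does not depend on the coordinates. So the monotone function $t\mapsto\vol K_t$ has a finite derivative at no $t>0$, which contradicts Lebesgue's differentiation theorem.
\end{proof}

\begin{corollary}\label{cor:exact}
\leavevmode
\begin{itemize}
\item[(a)] An even convex reward of at most polynomial growth has $\rho_\infty=1$ if and only if it depends only on the projection of $v$ onto a subspace of dimension at most three, in which its sublevel sets at positive levels are ellipsoids.
\item[(b)] For $4\le\kappa\le\infty$, a norm has $\rho_\kappa=1$ if and only if it comes from an inner product and $d\le3$.
\item[(c)] The reward $(|v|-1)_+$ has $\rho_\infty=1$ for $d\le3$ and $\rho_\infty=\infty$ for $d\ge4$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) The recession directions of an even convex function form a subspace. The function is constant along this subspace and tends to infinity on its orthogonal complement. Mixtures can be restricted to the complement and pulled back from it, so the restricted reward has the same price. Apply Theorem~\ref{thm:exact} to it.

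(b) For a norm, the condition in Theorem~\ref{thm:exact}(i) reads $\cd\ge4\max_\V R$. The converse is part (ii).

(c) The case $d\le3$ is part (i). If $d\ge4$ and $\rho_\infty\le C<\infty$, Lemmas~\ref{lem:limit} and~\ref{lem:caps} give $\epsilon-Ct\le3C\gamma_d\epsilon^{3/2}$. Letting $t\to0$ and then $\epsilon\to0$ yields a contradiction.
\end{proof}

\section{Analysis of Norm Rewards}\label{sec:norms}

We now take $R=\|\cdot\|$ to be a norm, and write $K^\circ=K_1^\circ$ for the unit ball of its dual.

\begin{theorem}\label{thm:norms}
Uniformly in $d\ge2$ and $3\le\kappa\le\infty$, with $R$ ranging over the norms on $\R^d$,
\[
\sup_R\rho_\kappa(R)\asymp d^{2/3}+\frac d\kappa,\qquad\qquad
\inf_R\rho_\kappa(R)\asymp\frac{d^{1/3}}{(\ln d)^{1/6}}+\sqrt{\frac d\kappa}.
\]
The maximum norm attains the order of the supremum. The Euclidean norm has $\rho_\infty=(1+o(1))\sqrt{d/\ln d}$ as $d\to\infty$.
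\end{theorem}

The linear defender pays twice. Her half-spaces must avoid $K_t$, so they only catch attacks whose reward is some factor $A$ above $t$. She must also give enough weight to catch the least visible attacks, which makes her flag other vectors too often by some factor $B$. The exponents come from balancing $A$ against $B$.

We use two standard facts. The Paley--Zygmund inequality states that $\Pr(X>s\,\E X)\ge(1-s)^2(\E X)^2/\E X^2$ for $X\ge0$ and $0<s<1$. John's theorem (see~\cite{Ball}), applied to the smallest ellipsoid containing $K^\circ$, provides linear coordinates, vectors $u_i\in K^\circ$ and numbers $c_i>0$ such that
\begin{equation}\label{eq:john}
K^\circ\subseteq\{|y|\le1\},\qquad|u_i|=1,\qquad\sum_ic_i=d,\qquad\sum_ic_i(u_i\cdot x)^2=|x|^2\quad\forall x.
\end{equation}
In these coordinates $\|x\|\le|x|$ and $\|u_i\|=1$.

\subsection{Strategies for the defender}

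\begin{lemma}\label{lem:screen}
Let $\nu$ be a finite measure on $K^\circ$ of mass at most $\kappa$. Suppose that, whenever $\|v\|=1$,
\begin{equation}\label{eq:screen}
\nu\{y:y\cdot v\ge1/A\}\ge1\qquad\text{and}\qquad A\int(y\cdot v)_+\,d\nu(y)\le B.
\end{equation}
Then $\rho_\kappa\le(1+\epsilon)\max(A,B/\epsilon)$ for every $\epsilon>0$. In particular, $\rho_\kappa\le2\max(A,B)$.
\end{lemma}
\begin{proof}
Given $\V$ and $t$, let $M=\max_\V R$ and
\[
f(v)=A\iint\one_{y\cdot v>s}\,\one_{(1+\epsilon)t<s<M/A}\,ds\,d\nu(y).
\]
This mixture has weight at most $\kappa M$. For $\|v\|\le M$, the first condition gives $f(v)\ge\|v\|-(1+\epsilon)At$. If $\|v\|\le(1+\epsilon)t$, then $f(v)=0$. Otherwise the second condition gives $f(v)\le B\|v\|\le B\frac{1+\epsilon}{\epsilon}(\|v\|-t)$. Now apply Lemma~\ref{lem:sandwich}.
\end{proof}

The next strategy works for every norm. It averages several of the tests $u_i$ with random signs. A longer average is more likely to include one of the few tests that respond to a given attack, while cancellation limits its response to vectors that trigger many tests. We combine averages of all dyadic lengths in a suitable range.

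\begin{lemma}\label{lem:upper}
Every norm on $\R^d$ satisfies $\rho_\kappa\lesssim d^{2/3}+d/\kappa$ for $\kappa\ge3$.
\end{lemma}
\begin{proof}
Fix $v$ with $\|v\|=1$. The measures $\nu$ below do not depend on $v$.

Suppose first that $3\le\kappa<160$, and let $\nu$ be three times the uniform probability measure on $K^\circ$. For uniform $y$, the density $h$ of $y\cdot v$ is even and supported on $[-1,1]$. Brunn's concavity theorem gives $h(0)(1-|s|)^{d-1}\le h(s)\le h(0)$, and hence $h\le d/2$. So $\Pr(y\cdot v\ge1/(3d))\ge1/3$, and \eqref{eq:screen} holds with $A=3d$ and $B=9d$.

Now let $\kappa\ge160$. Let $J\ge0$ be the largest integer with $2^J\le\min(d^{1/3},\kappa/160)$, and put
\[
D=d\,2^{-J},\qquad A=4D,\qquad k_j=\lceil D2^{-j}\rceil\quad(0\le j\le J).
\]
Then $D\lesssim d^{2/3}+d/\kappa$. Since $D2^{-J}\ge1$, we have $k_j\le2D2^{-j}$. In the coordinates \eqref{eq:john}, draw an index $i$ with probability $c_i/d$ and let $Y=\pm u_i$ with a fair sign. Let $\nu_j$ be the law of the average of $k_j$ independent copies of $Y$, and set
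\[
\nu=80\sum_{j=0}^J2^{J-j}\nu_j .
\]
This measure is carried by $K^\circ$ and has mass at most $160\cdot2^J\le\kappa$. The variable $Z=Y\cdot v$ is symmetric, with $|Z|\le1$ and $\E Z^2=|v|^2/d\ge1/d$. Therefore
\[
\int(y\cdot v)_+\,d\nu\le40\sum_j\frac{2^{J-j}}{\sqrt{k_j}}\le40\sqrt{\frac{8^J}{d}}\sum_j2^{-j/2}\le160,
\]
and we may take $B=160A$.

For the first condition in \eqref{eq:screen}, let $S_j$ be a sum of $k_j$ independent copies of $Z$. Then $\nu_j\{y\cdot v\ge1/A\}\ge\Pr(S_j\ge2^{-j-1})$. Put $s=2^{-J}$. At least one of the following cases occurs.

\underline{Case 1:} $\E[Z^2\one_{|Z|\le s}]\ge1/(2d)$. Let $S'$ be the sum of those terms of $S_J$ that have absolute value at most $s$. Its variance $\omega$ satisfies $\omega\ge k_J/(2d)\ge s^2/2$, so $\E S'^4\le3\omega^2+s^2\omega\le5\omega^2$. By Paley--Zygmund and symmetry, $\Pr(S'\ge s/2)\ge1/40$. Given $S'$, the remainder $S_J-S'$ is symmetric. Hence $\Pr(S_J\ge s/2)\ge1/80$, and the term $j=J$ of $\nu$ suffices.

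\underline{Case 2:} $\E[Z^2\one_{|Z|>s}]\ge1/(2d)$. Let $r_j=\Pr(|Z|\ge2^{-j})$. Splitting $(s,1]$ into dyadic intervals gives $\sum_{j=1}^Jd\,4^{-j}r_j\ge1/8$. With probability at least $\frac12\min(1,k_jr_j)$, some term of $S_j$ has absolute value at least $2^{-j}$. Condition on all the absolute values. With probability at least $1/4$, the first such term is positive and the other terms have a nonnegative sum. Since $2^{J-j}k_j\ge d\,4^{-j}$,
\[
\nu\{y\cdot v\ge1/A\}\ge10\sum_{j=1}^J2^{J-j}\min(1,k_jr_j)\ge10\sum_{j=1}^J\min(1,d\,4^{-j}r_j)\ge\frac{10}{8}.
\]
Lemma~\ref{lem:screen} completes the proof.
\end{proof}

Better strategies exist for particular norms. The norm in part (a) below is a modification of the largest Euclidean length among blocks of features. The proof is in the Appendix.

\begin{lemma}\label{lem:special}
(a) For all $d\ge2$ and $\kappa\ge3$, some norm on $\R^d$ has $\rho_\kappa\lesssim d^{1/3}(\ln d)^{-1/6}+\sqrt{d/\kappa}$.
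(b) The Euclidean norm has $\rho_\infty\le(1+o(1))\sqrt{d/\ln d}$.
\end{lemma}

\subsection{Lower bounds}

In the next two proofs we put $C=\rho_\kappa$, which is finite by Lemma~\ref{lem:upper}. We take $\mu$ and $f$ from Lemma~\ref{lem:limit} with $t=1$ and $M=3C$. Thus $\mu$ is carried by $K^\circ$, and
\begin{equation}\label{eq:catch}
\mu\{y:y\cdot v>1/(2C)\}=f(2Cv)\ge C\qquad\text{whenever }\|v\|=1.
\end{equation}
If $\kappa<\infty$, the mass of $\mu$ is at most $3\kappa C$. If $\kappa=\infty$, then $\|v\|-C\le f(v)\le C\|v\|$ for all $v$.

\begin{lemma}\label{lem:cube}
The maximum norm satisfies $\rho_\kappa\ge d/(6\kappa)$ and $\rho_\infty\ge(d/122)^{2/3}$.
\end{lemma}
\begin{proof}
Let $n(y)$ be the number of coordinates of $y$ that exceed $1/(2C)$. Since $K^\circ$ is the $\ell_1$ ball, $n(y)\le2C$ on $K^\circ$. Summing \eqref{eq:catch} over $v=e_1,\dots,e_d$ gives $\int n\,d\mu\ge dC$. For finite $\kappa$ this implies $dC\le6\kappa C^2$.

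For $\kappa=\infty$, let $\zeta$ be a vector of independent fair signs. Since $\E(y\cdot\zeta)^4\le3|y|^4$, Paley--Zygmund and symmetry give $\Pr(y\cdot\zeta>|y|/2)\ge3/32$. If $n(y)\ge k\ge1$, then $|y|>\sqrt k/(2C)$. Consequently
\[
\frac3{32}\,\mu\{n\ge k\}\le\E f\big(4C\zeta/\sqrt k\big)\le\frac{4C^2}{\sqrt k}.
\]
Summing over $1\le k\le2C$, we obtain $dC\le43C^2\cdot2\sqrt{2C}\le122\,C^{5/2}$.
\end{proof}

\begin{lemma}\label{lem:lower}
Every norm satisfies $\rho_\kappa\ge\sqrt{d/(12\kappa)}$. Moreover, let $C=\rho_\infty$ and $W=\E\|G\|$, where $G$ is a standard Gaussian vector in the coordinates \eqref{eq:john}. Then
\begin{equation}\label{eq:gauss}
d\le56\,C^2W\qquad\text{and}\qquad W\le(1+\epsilon)\,C\sqrt{2\ln(6C/\epsilon)}\quad\text{for }0<\epsilon\le1.
\end{equation}
\end{lemma}
\begin{proof}
Applying \eqref{eq:catch} to each $u_i$ gives
\begin{equation}\label{eq:second}
\int|y|^2\,d\mu=\sum_ic_i\int(y\cdot u_i)^2\,d\mu\ge\frac d{4C}.
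\end{equation}
Since $|y|\le1$ on $K^\circ$, for finite $\kappa$ we get $d/(4C)\le3\kappa C$. This is the first claim.

Let $\kappa=\infty$, and let $g$ be a standard Gaussian variable. For $s>0$,
\[
sW-C\ \le\ \E f(sG)=\int\Pr(s|y|g>1)\,d\mu(y)\ \le\ CsW.
\]
Take $s=1/r$ and use $\Pr(g>1)>1/7$. This yields $\mu\{|y|\ge r\}\le7CW/r$ for all $r>0$. Hence $\int|y|^2d\mu=\int_0^12r\,\mu\{|y|\ge r\}\,dr\le14CW$, and \eqref{eq:second} gives the first inequality in \eqref{eq:gauss}.

The event $s|y|g>1$ requires $g>1/s$. The same tail bound therefore gives
\[
sW-C\le\E f(sG)\le7CWs\,\E[g\,\one_{g>1/s}]=\frac{7CWs}{\sqrt{2\pi}}\,e^{-1/(2s^2)}.
\]
With $s=(1+\epsilon)C/W$ we obtain $\epsilon\le6C\,e^{-1/(2s^2)}$, which is the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
Recall that $\rho_\kappa\ge\rho_\infty$. The statements on the supremum follow from Lemmas~\ref{lem:upper} and~\ref{lem:cube}.

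For any norm, \eqref{eq:gauss} with $\epsilon=1$ gives $d\le160\,C^3\sqrt{\ln(6C)}$, where $C=\rho_\infty$. Hence $\rho_\infty\gtrsim d^{1/3}(\ln d)^{-1/6}$. Together with the first claim of Lemma~\ref{lem:lower} and with Lemma~\ref{lem:special}(a), this determines the infimum.

For the Euclidean norm, $W=(1+o(1))\sqrt d$, and $C\le\sqrt d$ for large $d$ by Lemma~\ref{lem:special}(b). For each fixed $\epsilon$, \eqref{eq:gauss} then gives $(1+\epsilon)C\ge(1-o(1))\sqrt{d/\ln d}$. As $\epsilon$ is arbitrary, this matches Lemma~\ref{lem:special}(b).
\end{proof}

\section{A Numerical Example}\label{sec:example}

Take $R(v)=|v|$ on $\R^3$. Then $q_\theta(s)=s^2\one_{s\ge t}$, and \eqref{eq:rep} becomes
\[
(|v|-t)_+=2t\,\Pr(\theta\cdot v>t)+4\int_t^\infty\Pr(\theta\cdot v>a)\,da .
\]
We use the parameters $p=0.2$, $\cd=120$ and $\cfa=140$ of the first experiment in~\cite{DLM}, so that $\lambda=14/3$. Suppose that the largest available reward is $30$ and that $\PN(|v|>10)\le3/14\le\PN(|v|\ge10)$. Then $t=10$ is optimal in Lemma~\ref{lem:value}.

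The linear defender draws a uniform direction $\theta$ and plays as follows.
\begin{itemize}
\item With probability $1/6$ she flags $\theta\cdot v>10$.
\item With probability $2/3$ she flags $\theta\cdot v>a$, where $a$ is uniform on $[10,30]$.
\item With probability $1/6$ she flags nothing.
\end{itemize}
A vector of length at most $10$ is never flagged. A vector of length $r\in[10,30]$ is flagged with probability
\[
\frac{r-10}{12r}+\frac{(r-10)^2}{120r}=\frac{r-10}{120}.
\]
This is exactly the detection probability of the optimal mixture of spherical thresholds, although none of her classifiers has a curved boundary.

\section{Concluding Remarks}\label{sec:concl}

The equilibrium of the classification game prescribes detection probabilities, and classifiers that look nothing like the reward can realize them. For half-spaces, and within the classes considered here, this is guaranteed only for ellipsoidal rewards in dimension at most three. In high dimension our results support the warning of~\cite{DLM} and quantify it. Every norm reward has a price that is polynomial in the number of features. Raising the detection cost improves the worst exponent from $1$ to $2/3$, and nothing more is gained in order of magnitude beyond $\kappa\asymp d^{1/3}$.

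One gap remains in the exact theory. Theorem~\ref{thm:exact}(ii) allows nonconvex rewards and ellipsoids whose centers move with the level, and we have not determined which of those rewards have price one. It would also be useful to know how quickly the price falls when each classifier may combine a fixed number of linear tests.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $\Omega=\R^d$ if $\kappa=\infty$, and $\Omega=\{R<M\}$ otherwise. Choose a rational $\delta>0$ with $\pm\delta e_i\in K_t$ for all $i$. Let $\V_n$ be increasing finite sets that contain $0$ and these points, with union $\Omega\cap\mathbb Q^d$. Lemma~\ref{lem:sandwich} gives mixtures $f_n$ that satisfy \eqref{eq:sandwich} on $\V_n$. We may take each of them to consist of finitely many nonempty half-spaces.

These half-spaces miss $0$ and $\pm\delta e_i$. Each can therefore be written as $\{v:y\cdot v>1\}$, with $y$ in $X=[-1/\delta,1/\delta]^d\setminus\{0\}$. Let $\mu_n$ be the corresponding measure on $X$. For finite $\kappa$ its mass is at most $\kappa M$. For $\kappa=\infty$ and every integer $r\ge1$,
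\[
\mu_n\{\max\nolimits_i|y_i|>1/r\}\le\sum_i\big(f_n(re_i)+f_n(-re_i)\big),
\]
which stays bounded as $n\to\infty$. In both cases a subsequence converges vaguely on $X$ to a Radon measure $\mu$, and the mass bound passes to the limit.

The set $\{y\in X:y\cdot v>1\}$ is open in $X$, and $\{y\in X:y\cdot v\ge1\}$ is compact. Hence, for rational $v\in\Omega$,
\[
\mu\{y\cdot v>1\}\le C(R(v)-t)_+,\qquad\mu\{y\cdot v\ge1\}\ge R(v)-Ct .
\]
By Fatou's lemma and local finiteness of $\mu$, the first left-hand side is lower semicontinuous in $v$ and the second is upper semicontinuous. Both inequalities thus extend to all of $\Omega$. Applying the second to $(1-\epsilon)v$ and letting $\epsilon\downarrow0$ gives $f(v)\ge R(v)-Ct$.

Finally, the complement of $K_t^\circ$ is the union of the open null sets $\{y:y\cdot v>1\}$ with $v\in K_t$. Countably many of them cover it, so it is null.
\end{proof}

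\begin{proof}[Proof of Lemma~\ref{lem:special}]
For $n\ge3$, the first coordinate of a uniform unit vector in $\R^n$ has density $b_n(1-s^2)^{(n-3)/2}$, where
\[
b_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\in\Big[\frac{\sqrt n}{5},\frac{\sqrt n}{2}\Big].
\]
Integrating over $[0,1/(3\sqrt n)]$ and over $[z/\sqrt n,(z+1)/\sqrt n]$ gives, for $0\le z\le\sqrt n-1$,
\begin{equation}\label{eq:sphere}
\sigma\Big\{\theta_1\ge\frac1{3\sqrt n}\Big\}\ge\frac13,\qquad
\sigma\Big\{\theta_1\ge\frac z{\sqrt n}\Big\}\ge\frac15\Big(1-\frac{(z+1)^2}{n}\Big)^{n/2}.
\end{equation}
We also have $\int(\theta_1)_+\,d\sigma\le1/(2\sqrt n)$.

(a) Put
\[
m=\big\lfloor\min\big(\kappa/3,(d\ln d)^{1/3}\big)\big\rfloor,\qquad
n=\max(3,\lceil d/m\rceil),\qquad
\eta=\max\big(1,\tfrac13\sqrt{\ln m}\big).
\]
Then $1\le m\le d$ and $n\le3d/m$. Since $\ln d\le\sqrt d$, we have $\ln m\le\ln d\le d/m\le n$. For $v=(v_1,\dots,v_m)\in(\R^n)^m$, define
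\[
\|v\|=\max\Big(\max_i|v_i|,\ \frac\eta m\sum_i|v_i|\Big).
\]
It suffices to bound the price of this norm, since we can then restrict it to a subspace of dimension $d$.

Let $A=3\sqrt n$ and $\nu=3\sum_i\sigma_i$, where $\sigma_i$ is uniform on the unit sphere of block $i$. This measure is carried by $K^\circ$ and has mass $3m\le\kappa$. Let $\|v\|=1$. Then
\[
A\int(y\cdot v)_+\,d\nu\le\frac92\sum_i|v_i|\le\frac{9m}{2\eta}=:B.
\]
If some block has length $1$, the first condition in \eqref{eq:screen} follows from the first bound in \eqref{eq:sphere}. Otherwise $\sum_i|v_i|=m/\eta$ and all blocks are shorter than $1$. This forces $\eta>1$, so $m=e^{9\eta^2}$. It also forces at least $m/(2\eta)$ blocks to have length at least $1/(2\eta)$. Apply \eqref{eq:sphere} to these blocks with $z=2\eta/3$. We have $(z+1)^2\le4\eta^2\le n/2$, and $1-x\ge e^{-2x}$ on $[0,1/2]$. Therefore
\[
\nu\{y\cdot v\ge1/A\}\ge\frac{3m}{2\eta}\cdot\frac15\,e^{-4\eta^2}=\frac{3}{10\eta}\,e^{5\eta^2}\ge1 .
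\]
Lemma~\ref{lem:screen} gives $\rho_\kappa\lesssim\sqrt{d/m}+m/\eta$. By the choice of $m$, the first term is $\lesssim\sqrt{d/\kappa}+d^{1/3}(\ln d)^{-1/6}$. The second term is increasing in $m$, and $m\le(d\ln d)^{1/3}$, so it is $\lesssim d^{1/3}(\ln d)^{-1/6}$.

(b) Fix $0<\epsilon<1$, and put $z=\sqrt{(1-\epsilon)\ln d}$ and $A=\sqrt d/z$. Let $\nu=\sigma/\sigma\{\theta_1\ge1/A\}$. By \eqref{eq:sphere}, its mass is at most $d^{(1-\epsilon)/2+o(1)}$. Thus \eqref{eq:screen} holds with some $B\le d^{(1-\epsilon)/2+o(1)}=o(A)$. For large $d$, Lemma~\ref{lem:screen} gives $\rho_\infty\le(1+\epsilon)A$. Since $\epsilon$ is arbitrary, the claim follows.
\end{proof}

\end{document}
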